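# A Sharp Courant Threshold for Distributed Online Aggregative Optimization with Fixed Network-Averaged Dynamics and Vector-Sized Messages in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yang, Wang, Zhang, Lin and Huang study a distributed online aggregative problem whose minimizer follows the average $A$ of privately observed $n\times n$ matrices. Their agents exchange whole matrices, and their $O(\sqrt T)$ regret bound requires $\|A-I\|=O(T^{-1/2})$. This paper determines how far both requirements can be relaxed together. The setting is smooth convex costs and bounded, time-invariant observations with $\|A\|\le1$ and $\|A-I\|\le1$. On every connected graph of diameter $D\ge2$, the answer depends on $D\omega$, where $\omega=\frac12\|A-A^\top\|$. If $D\omega\le1-\varepsilon$ and the minimizer follows the dynamics, messages of nearly linear size give regret $O(\sqrt T\log T)$. If $D\omega$ may reach $1+\varepsilon$, every algorithm with messages of at most $10^{-7}n^2/T^{11}$ bits has worst-case regret $\Omega(\varepsilon^2T/D)$ for large $T$. The lower bound allows randomization and arbitrary encodings. In terms of $\|A-I\|$, the transition lies between $1/D$ and $1/\sqrt{D^2-1}$.

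**Keywords:** online optimization; aggregative variable; dynamic environment; communication lower bound; Courant condition

**MSC:** 68W15; 68W27; 68Q11

## 1. Introduction

In distributed online aggregative optimization, each local cost depends on a variable that is averaged over the network [1,2]. When the minimizer moves, a model of its motion reduces the dynamic regret. Hall and Willett [3] built such a model into mirror descent, and Shahrampour and Jadbabaie [4] extended the method to networks. For one learner with a known non-expansive model, regret $O(\sqrt{T(1+C_T)})$ is attainable [5], where $C_T$ is the total deviation from the model.

Yang et al. [1] consider a model that no single agent knows. Each agent observes a matrix, and the minimizer follows the average of these observations. Their algorithm tracks this $n\times n$ average, together with the $n\times d$ Jacobian of the aggregate. Its $O(\sqrt T)$ guarantee assumes that the average is within $O(T^{-1/2})$ of the identity. A recent method for learning shared latent dynamics also averages matrices over the network [6]. It is natural to ask whether vectors would suffice.

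There is an obstacle. Multiplying a vector by the average matrix takes $D$ rounds on a graph of diameter $D$, and the minimizer makes $D$ steps in that time. Agents that send only vectors must therefore simulate the dynamics with fewer sequential products than time steps.

Several lower bounds are related to this question. Those for decentralized online learning, with exact communication [7] or a prescribed compressor [8], determine factors in front of $\sqrt T$ for convex costs and involve no private dynamics. Splitting a chain between two distant agents is a device from offline optimization [9,10]. Pointer chasing gives lower bounds for general protocols [11], including protocols on networks [12]. Closest in spirit is the theorem of Chia et al. [13] that Hamiltonian simulation cannot in general be fast-forwarded in parallel. They place a chain of permutations on a quantum walk and bound the oracle depth up to a constant factor. In the present problem the agents see their matrices in full, the costs keep revealing information about the trajectory, and the constant decides between sublinear and linear regret.

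The contributions concern time-invariant observations and smooth convex costs, under Assumptions 1–3 below. The main one is a linear regret lower bound when the *Courant number* $\frac D2\|A-A^\top\|$ may exceed one and messages have at most $10^{-7}n^2/T^{11}$ bits. The second is an algorithm showing that the constant one is exact. Below it, vector-sized messages give regret $O(\sqrt{T(1+C_T)}\log T)$ with a tuned step size. The name refers to the Courant–Friedrichs–Lewy condition [14], which requires a numerical scheme to carry information at least as fast as the wave it computes. To my knowledge, neither this threshold nor the separation between vector and matrix messages for this problem was known.

Sections 2 and 3 give the preliminaries and the model. Section 4 states the results, Section 5 illustrates them, and Section 6 concludes. The proofs are in Appendices A–G.

## 2. Preliminaries

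### 2.1. Notations

Write $[T]=\{1,\dots,T\}$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. For $E\succeq0$, put $\|u\|_E^2=u^\top Eu$. The imaginary unit is $\mathrm i$, and complex inner products are linear in the first argument. The *rotation rate* of a real or complex matrix is
$$\omega(A)=\tfrac12\|A-A^*\|\le\|A-I\|.$$

### 2.2. Graph Theory

The agents are the vertices of a graph $\mathcal G$ on $[N]$. Its diameter $D$ is the largest distance between two vertices. If every agent announces a value and forwards each new value that it receives, all values are known everywhere after $D$ rounds. Such a period is called a *stage*.

### 2.3. Two Known Estimates

**Fact 1** ([15], Theorem 8.2). Let $h$ be analytic, with $|h|\le M$, inside the ellipse with foci $\pm1$ and semi-axes $\cosh\sigma$ and $\sinh\sigma$. Its Chebyshev truncation of degree $k$ has error at most $2Me^{-k\sigma}/(e^\sigma-1)$ on $[-1,1]$.

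**Fact 2** ([16], Corollary 17). Let $U$ be a Haar-distributed $m\times m$ unitary matrix, and let $\Psi$ be real-valued and $\lambda$-Lipschitz for $\|\cdot\|_F$. For $t>0$,
$$\mathbb P\big(\Psi(U)\ge\mathbb E\Psi(U)+t\big)\le e^{-mt^2/(12\lambda^2)}.$$

## 3. Problem Formulation

Following [1], the global cost on $\mathcal X\subseteq\mathbb R^n$ is
$$f_t(x)=\sum_{i=1}^Nf_{i,t}(x,v(x)),\qquad v(x)=\frac1N\sum_{i=1}^N\psi_i(x)\in\mathbb R^d.$$
Before the first round, agent $i$ receives $\psi_i$ and an observation $A_i\in\mathbb R^{n\times n}$. The least-squares fit to the observations, in the Frobenius norm, is $A=\frac1N\sum_iA_i$. An instance includes minimizers $x_t^*\in\arg\min_{\mathcal X}f_t$, and
$$x_{t+1}^*=Ax_t^*+\theta_t,\qquad C_T=\sum_{t<T}\|\theta_t\|.$$

In round $t$, agent $i$ chooses $x_{i,t}\in\mathcal X$ and then receives the whole function $f_{i,t}$. It then broadcasts a message, which its neighbors can use from round $t+1$. In a *$b$-bit algorithm*, each message has $b$ bits. Local computation, memory and shared randomness are unrestricted. The graph, the set $\mathcal X$, the horizon and the constants below are public. The dynamic regret is that of [1]:
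$$\operatorname{Reg}(T)=\sum_{t=1}^T\sum_{i=1}^Nf_{i,t}\big(x_{i,t},v(x_{i,t})\big)-\sum_{t=1}^Tf_t(x_t^*).$$

**Assumption 1.** The graph is undirected and connected, with diameter $D\ge2$.

**Assumption 2.** The set $\mathcal X$ is a nonempty closed convex subset of the unit ball. All functions are differentiable, and each $x\mapsto f_{i,t}(x,v(x))$ is convex. On $\mathcal X\times\mathbb R^d$, the norms of $\psi_i$, $\nabla\psi_i$ and the partial gradients $\nabla_1f_{i,t}$, $\nabla_2f_{i,t}$ are at most $L$. The partial gradients are $L$-Lipschitz.

**Assumption 3.** $\|A\|\le1$, $\|A-I\|\le1$, and $\|A_i\|\le\Lambda$ for all $i$.

Assumption 2 gives $\|\nabla f_t\|\le G:=NL(1+L)$.

**Remark 1.** The observations in [1] may vary slowly, whereas here they are constant. This strengthens the lower bound and restricts the upper bound. The lower Lipschitz condition $\iota\|x-y\|\le|f_{i,t}(x)-f_{i,t}(y)|$ of [1] is not imposed. It makes a continuous real function injective, so it cannot hold on a convex set of dimension two or more.

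## 4. Main Result

Fix $0<\varepsilon\le\frac12$. The algorithm is described first. Put
$$\kappa=\big\lceil\varepsilon^{-1/2}\ln(40T\varepsilon^{-1/2})\big\rceil,\qquad\tau=\lceil6D(\kappa+3)/\varepsilon\rceil,$$
$$S=\tfrac12(A+A^\top),\quad K=\tfrac12(A-A^\top),\quad Q=(I+K^2)^{1/2}+K,\quad E=(I+K^2)^{1/2}-S.$$
Then $A=Q-E$, where $Q$ is orthogonal and $E$ is a damping term. The agents replace $A^\tau$ by
$$\Phi=Q^\tau-\frac1\tau\sum_{s=1}^\tau Q^{\tau-s}EQ^s.\tag{1}$$
They all play the same point $x_t$, which is an arbitrary fixed point of $\mathcal X$ for $t\le\tau$. During rounds $t,\dots,t+\tau-1$ they compute a common vector $z_t$ and set
$$x_{t+\tau}=\operatorname{Proj}_{\mathcal X}(z_t),\qquad\big\|z_t-\Phi\big(x_t-\eta\nabla f_t(x_t)\big)\big\|\le1/T.\tag{2}$$

**Remark 2.** Update (2) combines the dynamic step of [3] with the interleaving method for delays of [17]. The powers of $Q$ are evaluated by Chebyshev propagation [18]. The additional idea is (1). Each of its terms contains at most one damping factor, so its depth is governed by $\omega(A)$, yet this damping suffices to absorb the mismatch with $A^\tau$. Table 1 compares the resulting guarantees.

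**Table 1.** Guarantees for a fixed graph and $C_T=0$. The notation $\tilde O$ hides logarithms.

| Result | Observations | Further condition | Message size | Regret |
|---|---|---|---|---|
| [1] | Slowly varying | $\lVert A-I\rVert=O(T^{-1/2})$ | $\Theta(n^2+nd)$ reals | $O(\sqrt T)$ |
| Theorem 1(a) | Constant | $D\omega\le1-\varepsilon$ | $\tilde O(n+d)$ bits | $O(\sqrt T\log T)$ |
| Theorem 1(b) | Constant | None | $\tilde O(n^2+d)$ bits | $O(\sqrt T)$ |
| Theorem 2 | Constant | $D\omega\le1+\varepsilon$ | At most $10^{-7}n^2/T^{11}$ bits | $\Omega(T)$ |

The upper bound rests on two lemmas.

**Lemma 1.** *Under Assumption 3, there is a quadratic form $V$ with $0\le V(u)\le4\|u\|^2$ such that, for all $y,u\in\mathbb R^n$,*
$$\|\Phi y-A^\tau u\|^2+9\tau V(A^\tau u)\le\|y-u\|^2+9\tau V(u).$$

**Lemma 2.** *For each integer $s\ge0$ there is a real polynomial $p_s$, of degree at most $k_s=\lceil(1-\varepsilon/3)s/D\rceil+\kappa$, such that $\|p_s(K)-Q^s\|\le1/(20T)$ whenever $D\omega(A)\le1-\varepsilon$. For fixed $D$, the absolute values of its coefficients sum to $e^{O(k_s)}$.*

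For the lower bound, let $T\ge44D/\varepsilon^2$ and put
$$r=\lceil43/\varepsilon^2\rceil,\quad\ell=rD-1,\quad J=\lfloor T/\ell\rfloor,\quad\delta=\frac\varepsilon{3D},\quad a=\frac1{\sqrt{D^2-1}}+\frac\varepsilon D.$$
Thus $\ell$ rounds fall one round short of $r$ crossings of the network. Note that $a<1$. Define
$$\mathcal Z=\{z\in\mathbb C:\ |z|\le1,\ |\operatorname{Im}z|\le(1+\varepsilon)/D,\ |z-1|\le a\}.$$
Let $\nu$ be the law of $e^{\mathrm i\theta}$ when $\theta$ has density $w(\theta)=\frac3{4\delta^3}(\delta^2-\theta^2)$ on $[-\delta,\delta]$. It is supported in $\mathcal Z$.

**Lemma 3.** *Let $j\ge1$, and let $P$ be a complex polynomial in $(\operatorname{Re}z,\operatorname{Im}z)$ of total degree at most $jr$. Then*
$$\Big|\int Pz^{j\ell}\,d\nu\Big|\le\frac1{4j^2}\max_{\mathcal Z}|P|.$$

The next lemma gives a trajectory that moves through layers faster than one layer per $D$ rounds. At every time $j\ell$, it keeps a constant overlap with a single layer.

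**Lemma 4.** *There are a complex Hilbert space $\mathcal V=\bigoplus_{k=0}^{Jr+1}\mathcal W_k$ of dimension at most $T^3$, an operator $B$ on $\mathcal V$, a unit vector $u$, and vectors $g_1,\dots,g_J$ with the following properties. The sum is orthogonal, and $\Pi_k$ denotes the projector onto $\mathcal W_k$.*

1. *$\|B\|\le1$, $D\omega(B)\le1+\varepsilon$ and $\|B-I\|\le a$.*
2. *$\Pi_kB\Pi_l=0$ whenever $|k-l|\ge2$.*
3. *$g_j\in\mathcal W_{jr}$, $\|g_j\|^2\le2$ and $\langle B^{j\ell}u,g_j\rangle=1$ for all $j\in[J]$.*

The hard instance hides each layer behind a random rotation. Suppose $m=\lfloor n/(2T^3)\rfloor\ge1$. Let $\xi_0$ be uniform on the unit sphere of $\mathbb C^m$, and let $U_1,\dots,U_{Jr+1}$ be Haar unitaries, all independent. Put $\xi_k=U_k\xi_{k-1}$. Choose agents $p,q$ at distance $D$, and let $i(k)=p$ for odd $k$ and $i(k)=q$ for even $k$. On $\mathcal V\otimes\mathbb C^m$ define
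$$H_0=\sum_k\Pi_kB\Pi_k\otimes I,\qquad H_k=\Pi_kB\Pi_{k-1}\otimes U_k+\Pi_{k-1}B\Pi_k\otimes U_k^*\quad(k\ge1),$$
$$A_i=H_0+N\sum_{k\ge1:\ i(k)=i}H_k.\tag{3}$$
Identify $\mathcal V\otimes\mathbb C^m$, with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$, with a subspace of $\mathbb R^n$. The observations act as the identity on its orthogonal complement, and the costs ignore that complement. Let $\mathcal X$ be the unit ball and $\psi_i=0$. The only nonzero costs are
$$f_{i(jr),\,j\ell}(x,v)=\tfrac14\big(1-\operatorname{Re}\langle x,g_j\otimes\xi_{jr}\rangle\big)^2,\qquad j\in[J].\tag{4}$$

**Lemma 5.** *On the random instance (3)–(4), every deterministic $b$-bit algorithm with $b\ge1$ satisfies, for all $j\in[J]$,*
$$\Big(\mathbb E\big|\langle x_{i(jr),\,j\ell},\,g_j\otimes\xi_{jr}\rangle\big|^2\Big)^{1/2}\le5\sqrt2\,T\,(3bT)^{1/4}m^{-1/2}.$$

The main results can now be stated.

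**Theorem 1.** *Let Assumptions 1–3 hold, and let $0<\eta\le1/G$. Implied constants depend only on $N,L,\Lambda,\varepsilon$.*

*(a) If $D\omega(A)\le1-\varepsilon$, then (2) can be implemented with $b=O\big((n+d)\log^3((n+d)T)\big)$, and*
$$\operatorname{Reg}(T)\le\frac{\eta G^2T}2+\frac{38\tau^2(1+C_T)}\eta.\tag{5}$$
*Given a bound $\bar C\ge C_T$, a suitable $\eta$ yields $\operatorname{Reg}(T)\le39G\tau\sqrt{T(1+\bar C)}$.*

*(b) With $b=O\big((n^2+d)\log((n+d)T)\big)$, a variant attains the same bounds with $\tau=3D$ and no condition on $\omega(A)$.*

**Theorem 2.** *Let Assumption 1 hold. Let $0<\varepsilon\le\frac12$, $T\ge44D/\varepsilon^2$ and $1\le b\le10^{-7}n^2/T^{11}$. For every randomized $b$-bit algorithm, there is an instance satisfying Assumptions 2 and 3, with $L=2$ and $\Lambda=N+1$, for which*
$$C_T=0,\qquad D\omega(A)\le1+\varepsilon,\qquad\|A-I\|\le\frac1{\sqrt{D^2-1}}+\frac\varepsilon D,$$
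*and*
$$\mathbb E\operatorname{Reg}(T)\ge\frac{\varepsilon^2T}{1408D}.$$

Since $\operatorname{Reg}(T)\le2GT$ always holds, the two theorems give a dichotomy.

**Corollary 1.** *Fix a graph as in Assumption 1, $L\ge2$, $\Lambda\ge N+1$ and $c>0$. Let $T\to\infty$ with $n=T^{12}$, $d\le n$ and $b=\lceil n\ln^4T\rceil$. Over instances satisfying Assumptions 2 and 3 with $C_T=0$ and $D\omega(A)\le c$, the minimax expected regret of $b$-bit algorithms is*
$$O(\sqrt T\log T)\quad\text{if }c<1,\qquad\qquad\Theta(T)\quad\text{if }c>1.$$
*If the condition $D\omega(A)\le c$ is replaced by $\|A-I\|\le c$, the first rate holds for $c<1/D$ and the second for $c>1/\sqrt{D^2-1}$.*

**Remark 3.** Theorem 2 requires the dimension to be polynomially large in $T$, and the exponent 11 has not been optimized. Some requirement of this kind is needed, since for fixed $n$ the matrices can eventually be sent in small pieces. In the hard instance, individual observations may be expansive although their average is not. The minimizers are not unique, and $x_t^*$ is a minimizer that obeys the dynamics.

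## 5. Examples

Suppose that a team of robots tracks a state made of many rotating modes. In an unknown orthonormal basis, $A$ consists of planar rotations whose largest angle is $\vartheta\le\pi/3$. Then $\omega(A)=\sin\vartheta$, and Theorem 1(a) applies when $D\sin\vartheta<1$. Roughly, the fastest mode may turn by one radian while a message crosses the team.

If instead $A$ is symmetric with $0\preceq A\preceq I$, then $\omega(A)=0$. Vector-sized messages suffice on every graph, even when $\|A-I\|=1$.

Finally, take eleven agents on a path, so that $D=10$. In the setting of Corollary 1, the class $\|A-I\|\le0.099$ has minimax regret $O(\sqrt T\log T)$. The class $\|A-I\|\le0.101$ has minimax regret $\Theta(T)$, because $1/\sqrt{99}<0.101$. With matrix-sized messages, both classes admit regret $O(\sqrt T)$.

## 6. Conclusions

For time-invariant observations, both matrix trackers of [1] can be removed, and the vanishing bound on $\|A-I\|$ can be replaced by any constant below $1/D$. The price is one logarithm in the regret. In high dimension, this improvement stops exactly at Courant number one. The critical value itself, the best dependence of the bit bound on $T$, and a matching algorithm for time-varying observations remain open.

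## Appendix A

**Proof of Lemma 1.** The matrix $C=(I+K^2)^{1/2}$ is symmetric, commutes with $K$, and satisfies $0\preceq C\preceq I$. Hence $Q^\top Q=C^2-K^2=I$. Also $S\succeq0$, because $\|S-I\|\le1$. From
$$2(S^2-K^2)=A^\top A+AA^\top\preceq2I$$
it follows that $S^2\preceq C^2$. The square root is operator monotone, so $0\preceq E\preceq I$.

*The form $V$.* Put $\Delta=A-I$. Since $Qw=Aw+Ew$,
$$\|w\|^2-\|Aw\|^2\ge2\langle Aw,Ew\rangle=\|Aw\|_E^2+\|w\|_E^2-\|\Delta w\|_E^2.$$
Thus $V_0(w)=\|w\|^2+\|w\|_E^2$ satisfies
$$V_0(w)-V_0(Aw)\ge2\|w\|_E^2-\|\Delta w\|_E^2.$$
Let $V_1(w)=\sum_{j\ge0}2^{-j-1}V_0(\Delta^jw)$, which is at most $2\|w\|^2$. Apply the last inequality to each $\Delta^jw$ and sum with these weights. As $\Delta$ commutes with $A$, this gives $V_1(w)-V_1(Aw)\ge\|w\|_E^2$.

Set $V(w)=V_1(w)+V_1(Aw)$ and $u_s=A^su$. Then
$$\mathcal D:=\sum_{s=0}^\tau\|u_s\|_E^2\le V(u)-V(u_\tau).\tag{A1}$$

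*The mismatch.* Let $F$ stack the matrices $F_s=E^{1/2}Q^s$, and let $c$ stack the vectors $E^{1/2}u_{s-1}$, for $s\in[\tau]$. Then $\|F\|^2\le\tau$ and $\|c\|^2\le\mathcal D$. The recursion $u_s=Qu_{s-1}-Eu_{s-1}$ and (1) give
$$Q^{-\tau}u_\tau=u-F^\top c,\qquad Q^{-\tau}\Phi=I-\tau^{-1}F^\top F.$$
With $e=y-u$ and $h=Fu-\tau c$, it follows that
$$\begin{aligned}\|\Phi y-u_\tau\|^2&=\|e-\tau^{-1}F^\top(Fe+h)\|^2\\&\le\|e\|^2-\tfrac2\tau\langle Fe,Fe+h\rangle+\tfrac1\tau\|Fe+h\|^2\\&\le\|e\|^2+\tfrac1\tau\|h\|^2.\end{aligned}$$
The same recursion gives $\|Q^su-u_s\|\le\sum_{j<s}\|u_j\|_E$. Hence
$$\|F_su\|\le\sum_{j\le s}\|u_j\|_E\le\sqrt{(\tau+1)\mathcal D}.$$
Therefore $\|Fu\|\le2\tau\sqrt{\mathcal D}$ and $\|h\|\le3\tau\sqrt{\mathcal D}$. Combining this with (A1) proves the lemma. □

## Appendix B

**Proof of Lemma 2.** Put $\bar\omega=(1-\varepsilon)/D$, $\omega'=(1-\varepsilon/3)/D$ and $\sigma=\sqrt\varepsilon$. The matrix $K$ is normal, with eigenvalues $\mathrm i\bar\omega x$ for $x\in[-1,1]$. The corresponding eigenvalue of $Q^s$ is
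$$h(x)=\exp\big(\mathrm is\arcsin(\bar\omega x)\big).$$

Since $\cosh\sigma\le1+0.6\varepsilon$,
$$\bar\omega\cosh\sigma\le\omega'<1,\qquad\bar\omega\sinh\sigma\le\omega'\sigma\le\sinh(\omega'\sigma).$$
Let $x$ lie in the ellipse of Fact 1. Then $\bar\omega x$ lies in the open unit disk, where $\arcsin$ is analytic. It also lies in the ellipse with semi-axes $\cosh(\omega'\sigma)$ and $\sinh(\omega'\sigma)$. Hence $|\operatorname{Im}\arcsin(\bar\omega x)|\le\omega'\sigma$ and $|h(x)|\le e^{s\omega'\sigma}$.

By Fact 1, the truncation of degree $k_s$ has error at most $2e^{-\kappa\sigma}/\sigma\le1/(20T)$. Write it as a polynomial in $\mathrm i\bar\omega x$. Since $h(-x)=\overline{h(x)}$ for real $x$, taking real parts of its coefficients does not increase the error. This defines $p_s$.

As a function of $x$, this polynomial is bounded by $2$ on $[-1,1]$, so its Chebyshev coefficients are at most $4$ in modulus. The absolute coefficients of the $k$th Chebyshev polynomial sum to at most $3^k$. Together with $\bar\omega\ge1/(2D)$, this gives the coefficient bound. □

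## Appendix C

**Proof of Lemma 3.** Let $|P|\le1$ on $\mathcal Z$, and put $\alpha=1/D+\delta\le7/12$. The first step is to show that
$$|P(\cos\theta,\sin\theta)|\le e^{jr\operatorname{Im}\theta/\alpha}\qquad\text{for }|\operatorname{Re}\theta|\le\delta,\ \operatorname{Im}\theta>0.\tag{A2}$$
Write $\theta=\theta_1+\mathrm i\alpha s$, and set
$$\gamma=\frac{\sinh(\alpha s)}{\sinh s},\qquad\beta=\frac{\sinh^2(\alpha s/2)}{\sinh^2(s/2)},\qquad\zeta(\varphi)=1-\beta(1-\cos\varphi)+\mathrm i\gamma\sin\varphi.$$
As $s\to0$, this ellipse becomes the symbol of the Lax–Wendroff scheme with Courant number $\alpha$ [19].

Convexity of $\sinh$ gives $\beta\le\alpha^2$, and $\cosh(\alpha s/2)\le\cosh(s/2)$ gives $\gamma^2\le\beta$. For real $\varphi$, put $y=1-\cos\varphi\in[0,2]$. Then $|\operatorname{Im}\zeta|\le\alpha$ and
$$|\zeta|^2\le1-\beta(1-\beta)y^2\le1,\qquad|\zeta-1|^2\le2\alpha^2y-\alpha^2(1-\alpha^2)y^2\le\frac{\alpha^2}{1-\alpha^2}.$$
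The derivative of $x/\sqrt{1-x^2}$ is at most $2$ on $[0,7/12]$, so $|\zeta-1|\le(D^2-1)^{-1/2}+2\delta$. Rotation by $\theta_1$ moves points of the unit disk by at most $\delta$. Hence $e^{\mathrm i\theta_1}\zeta(\varphi)\in\mathcal Z$.

Along this curve, $P$ is a trigonometric polynomial in $\varphi$ of degree at most $jr$, bounded by $1$. By the maximum principle, its continuation to $\varphi=\mathrm is$ has modulus at most $e^{jrs}$. At that point the two coordinates of the unrotated ellipse are
$$\big(1+\beta(\cosh s-1),\ \mathrm i\gamma\sinh s\big)=\big(\cos(\mathrm i\alpha s),\ \sin(\mathrm i\alpha s)\big).$$
Rotation by $\theta_1$ turns them into $(\cos\theta,\sin\theta)$, which proves (A2).

Now put $\Gamma=\ell-r/\alpha$. The choice of $r$ gives
$$\delta\Gamma=\frac{r\varepsilon^2}{3(3+\varepsilon)}-\delta\ge\frac{43}{10.5}-\frac1{12}>4.$$
The entire function $P(\cos\theta,\sin\theta)e^{\mathrm ij\ell\theta}w(\theta)$ is bounded by $|w(\theta)|e^{-j\Gamma\operatorname{Im}\theta}$ on the half-strip in (A2). Its integral over $[-\delta,\delta]$ can therefore be moved to the two vertical sides. This yields
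$$\Big|\int Pz^{j\ell}d\nu\Big|\le\frac3{2\delta^3}\int_0^\infty y(2\delta+y)e^{-j\Gamma y}dy=\frac3{(j\delta\Gamma)^2}+\frac3{(j\delta\Gamma)^3}\le\frac1{4j^2}.\qquad\square$$

## Appendix D

**Proof of Lemma 4.** By Lemma 3 and the Hahn–Banach and Riesz theorems, there are complex measures $\pi_j$ on $\mathcal Z$, of total variation at most $1/(4j^2)$, such that
$$\int P\,d\pi_j=\int Pz^{j\ell}\,d\nu\qquad\text{whenever }\deg P\le jr.$$
Write $d\pi_j=\chi_j\,d|\pi_j|$ with $|\chi_j|=1$. Let $M$ be multiplication by $z$ on
$$\mathcal H=L^2(\nu)\oplus\bigoplus_{1\le l<j\le J}L^2(|\pi_{j-l}|).$$
All the measures are supported in $\mathcal Z$, so $M$ satisfies the three bounds of property 1.

Let $u$ equal $1$ in $L^2(\nu)$ and $0$ elsewhere. Let $g_j$ equal $z^{j\ell}$ in $L^2(\nu)$. In the summand indexed by $(l,j)$, let $g_l=1$ and $g_j=-\chi_{j-l}$, and let all the other $g$'s vanish. Then
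$$\langle M^{j\ell}u,g_j\rangle=1,\qquad\|g_j\|^2\le1+2\sum_{k\ge1}\frac1{4k^2}\le2.$$
For $l<j$ and $\deg P\le(j-l)r$,
$$\langle g_j,Pg_l\rangle=\int\bar Pz^{(j-l)\ell}d\nu-\int\bar P\,d\pi_{j-l}=0.\tag{A3}$$

For $0\le k\le Jr$, define
$$\mathcal V_k=\operatorname{span}\{Pg_l:\ lr\le k,\ \deg P\le k-lr\}.$$
Put $\mathcal V_{-1}=\{0\}$ and
$$\mathcal V=\mathcal V_{Jr+1}=\mathcal V_{Jr}+\operatorname{span}\{M^tu:0\le t\le T\}.$$
Let $\mathcal W_k=\mathcal V_k\ominus\mathcal V_{k-1}$, which may be zero, and let $B$ be the compression of $M$ to $\mathcal V$.

Compression preserves property 1. Both $B$ and $B^*$ map $\mathcal V_k$ into $\mathcal V_{k+1}$ for $k\le Jr$, which gives property 2. The vector $g_j$ belongs to $\mathcal V_{jr}$, and by (A3) it is orthogonal to $\mathcal V_{jr-1}$. Also $B^tu=M^tu$ for $t\le T$. This gives property 3. Finally, $Jr\le T$ and $T\ge\ell\ge343$, so
$$\dim\mathcal V\le J(T+1)(T+2)/2+T+1\le T^3.\qquad\square$$

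## Appendix E

**Proof of Lemma 5.** The induction follows the pattern of Nisan and Wigderson [11]. Knowledge of a pointer $\xi_k$ is measured here by how much of it lies in a predictable subspace of small dimension.

*Step 1: an alternating protocol.* Let $X_p=(U_k)_{k\text{ odd}}$ and $X_q=(\xi_0,(U_k)_{k\text{ even}})$. These inputs are independent, and they determine $A_p$ and $A_q$, respectively. All other agents have deterministic data. A message needs $D$ rounds to travel between $p$ and $q$. Hence what either of them does in round $t$ is determined by its own data and by the other's messages from rounds at most $t-D$.

Put $s_k=kD-\lfloor k/r\rfloor$ for $k\ge0$. Then $s_{jr}=j\ell$. The increment $s_k-s_{k-1}$ is $D-1$ when $r$ divides $k$, and $D$ otherwise.

Let $Z_{-1}$ consist of the messages of $p$ before round $s_1$. For $0\le k\le Jr$, let $Z_k$ consist of $\xi_k$ and the messages of $i(k)$ in the rounds $t\in[T]$ with $s_k\le t<s_{k+2}$. Put $\mathcal F_k=(Z_{-1},\dots,Z_{k-1})$.

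The variable $Z_{-1}$ is a function of $X_p$. For $k\ge0$, the variable $Z_k$ is a function of $(\mathcal F_k,X_{i(k)})$, for three reasons:

- The pointer $\xi_k$ is such a function.
- The costs of $i(k)$ before round $s_{k+2}$ involve only $\xi_0,\dots,\xi_k$.
- The relevant messages of the other agent come from rounds at most $s_{k+2}-1-D<s_{k+1}$, so they belong to $\mathcal F_k$.

Revealing a function of one of two conditionally independent variables keeps them conditionally independent. By induction, $X_p$ and $X_q$ are independent given $\mathcal F_k$.

*Step 2: the pointers remain unpredictable.* Put $h=\lceil\sqrt{3bT}\rceil$. If $h>m$, the lemma is trivial, so assume $h\le m$. Let $\Sigma_k=\mathbb E[\xi_k\xi_k^*\mid\mathcal F_k]$. Let $P_k$ project onto $h$ leading eigenvectors of $\Sigma_k$, chosen measurably, and put
$$\rho_k=\big(\mathbb E\|P_k\xi_k\|^2\big)^{1/2}.$$
Since $\xi_0$ is independent of $\mathcal F_0$, one has $\rho_0=\sqrt{h/m}$. With $\xi'=(I-P_k)\xi_k$, the triangle inequality gives
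$$\rho_{k+1}\le\rho_k+\big(\mathbb E\|P_{k+1}U_{k+1}\xi'\|^2\big)^{1/2}.\tag{A4}$$

For a value $\phi$ of $\mathcal F_k$ and a fixed matrix $U$, define the seminorm
$$\Psi_\phi(U)=\big(\mathbb E[\|P_{k+1}U\xi'\|^2\mid\mathcal F_k=\phi]\big)^{1/2}.$$
Set it to zero on any exceptional null set of values $\phi$. The pair $(P_{k+1},\xi')$ is a function of $(\mathcal F_k,X_{i(k)})$, whereas $U_{k+1}$ belongs to the other input. By Step 1, the expectation in (A4) equals $\mathbb E\,\Psi_{\mathcal F_k}(U_{k+1})^2$.

Since $\operatorname{tr}\Sigma_k=1$, all eigenvalues after the first $h$ are at most $1/h$. Hence $\Psi_\phi(U)^2\le\|U\|_F^2/h$, so $\Psi_\phi$ is $h^{-1/2}$-Lipschitz. Since $P_{k+1}$ has rank $h$, the Haar mean of $\Psi_\phi$ is at most $\sqrt{h/m}$.

The variable $\mathcal F_k$ consists of $(\xi_0,\dots,\xi_{k-1})$, which is independent of $U_{k+1}$, and of at most $2bT$ bits. Condition on these pointers, and apply Fact 2 with a union bound over all values of the bits. This gives
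$$\mathbb P\Big(\Psi_{\mathcal F_k}(U_{k+1})\ge\sqrt{h/m}+t\Big)\le\min\big\{1,\ 2^{2bT}e^{-mht^2/12}\big\}.$$
Integrating this tail and using $1+2bT\ln2\le3bT$ yields
$$\big(\mathbb E\,\Psi_{\mathcal F_k}(U_{k+1})^2\big)^{1/2}\le\sqrt{\frac hm}+\sqrt{\frac{12\cdot3bT}{mh}}\le\frac{5(3bT)^{1/4}}{\sqrt m}.$$
By (A4), for $1\le k\le Jr$,
$$\rho_{k-1}\le5k(3bT)^{1/4}m^{-1/2}.\tag{A5}$$

*Step 3: the decision comes one round too early.* Let $k=jr$ and $x=x_{i(k),s_k}$. This decision depends on the other agent's messages only up to round $s_k-D=s_{k-1}-1$. The earlier costs of $i(k)$ involve only pointers of index at most $k-2$. Hence $x$ is a function of $(\mathcal F_{k-1},X_{i(k)})$, and so is
$$y=U_k^*(g_j^*\otimes I)x,\qquad\|y\|^2\le2.$$
On the other hand, $\xi_{k-1}$ is a function of $\mathcal F_{k-1}$ and the other input. Since $\langle x,g_j\otimes\xi_k\rangle=\langle y,\xi_{k-1}\rangle$, conditional independence gives
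$$\mathbb E|\langle x,g_j\otimes\xi_k\rangle|^2=\mathbb E[y^*\Sigma_{k-1}y]\le2\,\mathbb E\operatorname{tr}(P_{k-1}\Sigma_{k-1})=2\rho_{k-1}^2.$$
The lemma follows from (A5) and $k\le T$. □

## Appendix F

**Proof of Theorem 1.** *Implementation of (a).* All agents perform the same computations on the same rounded messages, so they hold identical vectors. The gradient is
$$\nabla f_t(x)=\sum_i\nabla_1f_{i,t}(x,v(x))+\frac1N\sum_i\nabla\psi_i(x)\,w,\qquad w=\sum_i\nabla_2f_{i,t}(x,v(x)).$$
It takes three stages. The agents first announce $\psi_i(x_t)$, then their partial gradients, and then $\nabla\psi_i(x_t)w$. One further stage computes $Ky$ and $Sy$ for any common vector $y$, by announcing $A_iy$ and $A_i^\top y$.

Since $E=\frac12(Q+Q^{-1})-S$, equation (1) becomes
$$\Phi=Q^\tau-\tfrac12(Q^{\tau+1}+Q^{\tau-1})+\frac1\tau\sum_{s=1}^\tau Q^{\tau-s}SQ^s.$$
Replace each $Q^s$ by $p_s(K)$. By Lemma 2, this changes $\Phi$ by at most $5/(20T)$ in norm. The vector $y_t=x_t-\eta\nabla f_t(x_t)$ has norm at most $2$, so the resulting error is at most $1/(2T)$.

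Evaluate all terms in parallel, each from successive products with $K$ and at most one product with $S$. Including the gradient, this takes at most $(1-\varepsilon/3)\tau/D+2\kappa+6$ stages. By the choice of $\tau$, these fit into $\tau$ rounds.

Suppose each announced vector is rounded with error at most $\varrho$. By Assumption 2, the gradient error is $O(\varrho)$. Since $\|K\|\le1$ and $\|S\|\le1$, the coefficient bound of Lemma 2 limits the final rounding error to $e^{O(\tau)}\varrho$. Hence $O(\log((n+d)T))$ bits per coordinate make this error at most $1/(2T)$, and (2) holds. At most $\tau$ updates are in progress at once, and each forwards $O(N\tau)$ vectors per round. This proves the bound on $b$.

*Regret.* All agents play $x_t$, so $\operatorname{Reg}(T)=\sum_te_t$ with $e_t=f_t(x_t)-f_t(x_t^*)$. Convexity gives
$$\|y_t-x_t^*\|^2\le\|x_t-x_t^*\|^2-2\eta e_t+\eta^2G^2.\tag{A6}$$
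For $t\le T-\tau$, put $c_t=\|x_{t+\tau}^*-A^\tau x_t^*\|$. Since $\|A\|\le1$, one has $\sum_tc_t\le\tau C_T$.

The projection is non-expansive, so
$$\|x_{t+\tau}-x_{t+\tau}^*\|\le\|\Phi y_t-A^\tau x_t^*\|+c_t+1/T.$$
The left side is at most $2$. Using $\lambda^2-\mu^2\le2\lambda(\lambda-\mu)$, it follows that
$$\|x_{t+\tau}-x_{t+\tau}^*\|^2\le\|\Phi y_t-A^\tau x_t^*\|^2+4c_t+4/T.$$
Also $V(x_{t+\tau}^*)\le V(A^\tau x_t^*)+8c_t$.

Put $\Xi_t=\|x_t-x_t^*\|^2+9\tau V(x_t^*)$, which lies in $[0,40\tau]$. Lemma 1 and (A6) give
$$2\eta e_t\le\Xi_t-\Xi_{t+\tau}+\eta^2G^2+76\tau c_t+4/T.$$
For $t>T-\tau$, (A6) gives $2\eta e_t\le\Xi_t+\eta^2G^2$. Summing over $t$,
$$2\eta\operatorname{Reg}(T)\le40\tau^2+\eta^2G^2T+76\tau^2C_T+4,$$
which implies (5).

For the tuned bound, take $\eta=G^{-1}\min\{1,\tau\sqrt{(1+\bar C)/T}\}$. If the minimum equals $1$, use $\operatorname{Reg}(T)\le2GT$ instead of (5).

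*Part (b).* During the first stage, the agents also announce their observations with $O(\log((n+d)T))$ bits per entry. They run (2) with $\tau=3D$ and $\Phi=A^\tau$, which they can now apply locally to the required accuracy. The inequality of Lemma 1 holds with $V=0$, and the regret calculation is unchanged. □

## Appendix G

**Proof of Theorem 2.** The hypothesis on $b$ gives $n^2\ge10^7bT^{11}$. Hence $m\ge n/(4T^3)$ and $m^2\ge3\cdot15^4bT^5$, which means that
$$5T(3bT)^{1/4}m^{-1/2}\le\tfrac13.\tag{A7}$$

*The instance is admissible.* The operator $R=\sum_k\Pi_k\otimes(U_k\cdots U_1)$ is unitary, where the empty product is $I$. By (3) and property 2 of Lemma 4,
$$A=\sum_{k\ge0}H_k=R(B\otimes I)R^*$$
on $\mathcal V\otimes\mathbb C^m$. Property 1 therefore gives the stated bounds on $A$.

Each $H_k$ has norm at most $1$. The operators $H_k$ with $k\ge1$ of a given parity act on mutually orthogonal subspaces. Hence $\|A_i\|\le N+1$. The costs (4) are convex, and on the unit ball their gradients are $1$-Lipschitz and bounded by $2$.

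Put $x_t^*=R(B^tu\otimes\xi_0)$. These points lie in $\mathcal X$ and satisfy $x_{t+1}^*=Ax_t^*$, so $C_T=0$. By property 3, $g_j\otimes\xi_{jr}=R(g_j\otimes\xi_0)$, and so $\langle x_{j\ell}^*,g_j\otimes\xi_{jr}\rangle=1$. Thus every cost of round $t$ is nonnegative and vanishes at $x_t^*$, which is therefore a minimizer.

*The regret is linear.* Fix the random seeds of the algorithm. By Lemma 5, (A7) and Jensen's inequality, each of the $J$ costs in (4) contributes at least
$$\tfrac14\big(1-\sqrt2/3\big)^2\ge\tfrac1{16}$$
in expectation over the instance. Since $\ell\le44D/\varepsilon^2\le T$,
$$\mathbb E\operatorname{Reg}(T)\ge\frac J{16}\ge\frac T{32\ell}\ge\frac{\varepsilon^2T}{1408D}.$$
This holds for every choice of seeds. Averaging over the seeds and exchanging the two expectations yields a fixed instance with the same bound. □

## References

1. Yang, C.; Wang, S.; Zhang, S.; Lin, S.; Huang, B. A class of distributed online aggregative optimization in unknown dynamic environment. *Mathematics* 2024, 12.
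2. Li, X.; Yi, X.; Xie, L. Distributed online convex optimization with an aggregative variable. arXiv:2007.06844.
3. Hall, E.C.; Willett, R.M. Online convex optimization in dynamic environments. arXiv:1307.5944.
4. Shahrampour, S.; Jadbabaie, A. Distributed online optimization in dynamic environments using mirror descent. arXiv:1609.02845.
5. Zhang, L.; Lu, S.; Zhou, Z.-H. Adaptive online learning in dynamic environments. In *Proceedings of NeurIPS*, 2018.
6. Tripathi, S.; Raissi, M. Cooperative learning of shared latent dynamics for distributed online optimization. arXiv:2611.15953.
7. Wan, Y.; Wei, T.; Xue, B.; Song, M.; Zhang, L. Optimal and efficient algorithms for decentralized online convex optimization. arXiv:2402.09173.
8. Yang, S.; Yang, W.; Jiang, W.; Zhang, L. Distributed online convex optimization with efficient communication: Improved algorithm and lower bounds. arXiv:2601.04907.
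9. Arjevani, Y.; Shamir, O. Communication complexity of distributed convex learning and optimization. In *Proceedings of NeurIPS*, 2015.
10. Scaman, K.; Bach, F.; Bubeck, S.; Lee, Y.T.; Massoulié, L. Optimal algorithms for smooth and strongly convex distributed optimization in networks. In *Proceedings of ICML*, 2017.
11. Nisan, N.; Wigderson, A. Rounds in communication complexity revisited. *SIAM J. Comput.* 1993, 22, 211–219.
12. Nanongkai, D.; Das Sarma, A.; Pandurangan, G. A tight lower bound on distributed random walk computation. arXiv:1102.2906.
13. Chia, N.-H.; Chung, K.-M.; Hsieh, Y.-C.; Lin, H.-H.; Lin, Y.-T.; Shen, Y.-C. On the impossibility of general parallel fast-forwarding of Hamiltonian simulation. arXiv:2305.12444.
14. Courant, R.; Friedrichs, K.; Lewy, H. Über die partiellen Differenzengleichungen der mathematischen Physik. *Math. Ann.* 1928, 100, 32–74.
15. Trefethen, L.N. *Approximation Theory and Approximation Practice*; SIAM: Philadelphia, 2013.
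16. Meckes, E.S.; Meckes, M.W. Spectral measures of powers of random matrices. *Electron. Commun. Probab.* 2013, 18; arXiv:1210.2681.
17. Weinberger, M.J.; Ordentlich, E. On delayed prediction of individual sequences. *IEEE Trans. Inf. Theory* 2002, 48, 1959–1976.
18. Tal-Ezer, H.; Kosloff, R. An accurate and efficient scheme for propagating the time dependent Schrödinger equation. *J. Chem. Phys.* 1984, 81, 3967–3971.
19. Lax, P.; Wendroff, B. Systems of conservation laws. *Commun. Pure Appl. Math.* 1960, 13, 217–237.
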